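# Deep Networks at the Decision Boundary: Generalization without Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is determined by its behavior near its decision boundary, yet generalization bounds for deep networks charge for the whole network. Snyder and Vishwanath proposed measuring capacity at the boundary alone. We show that this is possible once the number of connected components of the boundary is counted, and we determine the cost.

Among ReLU networks of arbitrary width and depth on $n$ inputs, those with a connected decision boundary met by $k$ neurons have VC dimension $\Theta(k^2(k+n))$. Rademacher margin bounds for Lipschitz classes can also be evaluated at the boundary, at the cost of a factor $n$. For path norms we obtain a dimension-free bound, in which the usual square of the norm-to-margin ratio becomes a fourth power. A construction from probabilistically checkable proofs shows that both losses are necessary. None of this is explained by compression: networks with a connected boundary met by polynomially many neurons compute exactly $\mathsf{PSPACE}/\mathrm{poly}$.

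## 1 Introduction

Deep neural networks (DNNs) often continue to generalize as layers and neurons are added. The standard capacity measures, which count parameters or multiply weight norms, grow with these additions even when the classifier does not change.

Snyder and Vishwanath [2020] examined this on planar data. Their larger networks learned more complicated functions but similar decision boundaries, because the extra neurons changed state away from the boundary. They argued that capacity should depend only on the network near its decision boundary, and proposed a measure of this kind. As they noted, their VC bound requires the Boolean formula describing the network to be fixed before the data are seen. Its application to a trained network was informal.

Our goal is to decide whether the principle itself is correct. Can a trained network be certified from its behavior at the boundary, with no charge for the rest of it? The difficulty is that the remaining neurons cannot simply be removed. They may be arbitrarily numerous, they depend on the sample, and removing them changes the classifier.

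We prove the following.

1. The principle needs a topological correction. Without one, networks with few neurons at the boundary memorize exponentially many labels (Proposition 1).
2. If the boundary has $b$ components, each met by at most $k$ neurons, the VC dimension is $O(bk(k+n)(k+\log b))$ at every width and depth. This is sharp for $b\le 2^k$ (Theorem 1).
3. Margin bounds can be evaluated on any function that approximates the network near its boundary. At constant depth and in high dimension, with a connected boundary, a local path-norm-to-margin ratio $\rho$ gives capacity $\tilde\Theta(\rho^4)$ (Theorems 2 and 3).
4. The networks certified by Theorem 1 need not have any small equivalent circuit, unless $\mathsf{PSPACE}\subseteq\mathsf{P}/\mathrm{poly}$ (Theorem 4).

## 2 Setting and Notation

Inputs lie in the closed unit ball $X\subset\mathbb R^n$, and $R(t)=\max\{0,t\}$. A network with $N$ neurons computes

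$$z_i(x)=a_i\cdot(x,1)+\sum_{j<i}w_{ij}R(z_j(x)),\qquad i=1,\dots,N+1,$$

and outputs $\mathcal N=z_{N+1}$. Its label is $+1$ if $\mathcal N(x)\ge0$ and $-1$ otherwise.

Layered, fully connected networks are a special case. Conversely, any network can be put in layered form on $X$ by carrying a value $v$ across a layer as $R(v+B)-B$, with $B$ large. The added neurons are strictly on throughout $X$.

The *depth* is the largest number of neurons on a path of nonzero weights into the output. The *path norm* is $\nu_{N+1}$, where

$$\nu_i=\|a_i\|_2+\sum_{j<i}|w_{ij}|\nu_j .$$

Following Snyder and Vishwanath, we call $\{z_i=0\}$ a *neuron state boundary* (NSB). A neuron *meets* a set if its NSB does. The decision boundary and the margin band are

$$Z(\mathcal N)=\{x\in X:\mathcal N(x)=0\},\qquad Z_\gamma(\mathcal N)=\{x\in X:|\mathcal N(x)|\le\gamma\}.$$

Let $b(\mathcal N)$ be the number of connected components of $Z(\mathcal N)$, and $k(\mathcal N)$ the largest number of neurons meeting one component. In bounds we replace either number by $1$ if it is zero.

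The training set consists of $m$ independent samples from a distribution on $X\times\{\pm1\}$. We write $\mathrm{err}$ and $\widehat{\mathrm{err}}$ for test and training error, and $\widehat{\mathrm{err}}_\gamma$ for the fraction of samples with $y\mathcal N(x)<\gamma$. A class $\mathcal G$ has *Rademacher constant* $V\ge1$ if

$$\mathbb E\sup_{G\in\mathcal G}\sum_{i=1}^r\xi_iG(x_i)\le\sqrt{Vr}$$

for every $r$ and all $x_1,\dots,x_r$, where the $\xi_i$ are independent random signs. Unspecified constants $c,C$ are positive and absolute.

## 3 Insights From a Small Example

### 3.1 What the Boundary Sees

A neuron that misses a connected set has constant sign on it. Near that set we can *freeze* the neuron, replacing its ReLU by the identity or by zero.

**Lemma 1.** *For every component $Z_j$ of $Z(\mathcal N)$, some network $G_j$ with at most $k(\mathcal N)$ neurons equals $\mathcal N$ on a neighborhood of $Z_j$. Moreover, $Z_j$ is a component of $Z(G_j)$.*

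*Proof.* Freeze the neurons that miss $Z_j$ and absorb them into the remaining weights. The result equals $\mathcal N$ on the open set where those neurons keep their signs. The set $Z(\mathcal N)$ is a finite union of compact convex sets, so a smaller neighborhood excludes its other components. Thus $Z_j$ is connected, closed and relatively open in $Z(G_j)$. ∎

The frozen weights are signed sums of products across layers. They therefore register cancellations that layerwise norms miss.

### 3.2 What the Boundary Forgets

The frozen network may have extra boundary components, which the frozen neurons had erased. The choice of components to erase can store labels.

We will repeatedly use the $\ell_1$ distance to the nearest Boolean vector,

$$D(x)=\sum_i\Big(|x_i|+|x_i-1|-|x_i-\tfrac12|-\tfrac12\Big),$$

which takes six neurons per coordinate.

**Proposition 1.** *One-hidden-layer networks in which all but $6n$ neurons are strictly off on the entire decision boundary shatter $2^n$ points.*

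*Proof.* For $c\in\{0,1\}^n$ let $\lambda_c(x)=\frac12-\sum_i(1-2c_i)(x_i-c_i)$. Given $Y\subseteq\{0,1\}^n$, put

$$\mathcal N=\tfrac14-D-2\sum_{c\notin Y}R(\lambda_c).$$

The set $\{D\le1/4\}$ consists of disjoint $\ell_1$ balls around the Boolean vectors. We have $\lambda_c\ge1/4$ on the ball around $c$, and $\lambda_c\le-1/4$ on the others. So $\{\mathcal N\ge0\}$ is the union of the balls around $Y$, where every neuron in the last sum is strictly off. Rescale the input to fit in $X$. ∎

On these networks the measure $VC^{Bool}$ of Snyder and Vishwanath counts $O(n^2)$ parameters and $2^{O(n)}$ inequalities, so its value is $O(n^3)$. Yet they fit $n^4$ randomly labeled samples with high probability. The requirement that the formula be fixed in advance therefore cannot just be dropped. We show next that the number of components is the only missing quantity.

## 4 A Theory of Capacity at the Boundary

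The proofs for this section are in the Appendix.

### 4.1 Capacity from Counting Neurons

Let $\mathcal H(n,k,b)$ contain the classifiers of all networks, of any size, with $k(\mathcal N)\le k$ and $b(\mathcal N)\le b$.

**Theorem 1.** *For $n\ge2$ and $k,b\ge1$,*

$$c\,b\,k^2(k+n)\ \le\ \mathrm{VCDim}\,\mathcal H(n,k,b)\ \le\ C\,b\,k(k+n)(k+\log b).$$

*The lower bound holds even if at most $k$ neurons meet the whole boundary. With probability at least $1-\delta$, every network satisfies*

$$|\mathrm{err}-\widehat{\mathrm{err}}|\le C\sqrt{\frac{b\,k(k+n)(k+\log b)+\log(1/\delta)}{m}},\qquad k=k(\mathcal N),\ b=b(\mathcal N).$$

Nothing here is fixed before training. A network with only $k$ neurons has $\Theta(k(k+n))$ weights, so the weights-times-units bound of Bartlett et al. [2019] gives it VC dimension $O(k^2(k+n))$. Thus, when the boundary is connected, arbitrarily many further neurons that miss it leave this bound unchanged up to a constant.

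The boundary may still have exponentially many pieces. For example, $\|x\|_1-\frac12$ has $k=2n$ and $b=1$, while any exact logical circuit of linear classifiers for it needs $2^n$ atoms.

### 4.2 Capacity from Norms and Margins

Counting charges in full for a neuron that barely bends the boundary. The next theorem allows every neuron to meet it. Say that $G$ *matches $\mathcal N$ at margin $\gamma>0$* if

$$|\mathcal N(x)/\gamma-G(x)|\le\tfrac1{20}\qquad\text{for all }x\in Z_\gamma(\mathcal N).$$

Outside the band $G$ is unconstrained. In particular, $G$ need not fit the training data.

**Theorem 2.** *Each statement below holds with probability at least $1-\delta$, simultaneously for all $\mathcal N$ and $\gamma$, with $b=b(\mathcal N)$.*

*(a) Fix $\rho\ge2$ and a class $\mathcal G$ of $\rho$-Lipschitz functions $X\to[-\rho,\rho]$ with Rademacher constant $V$. If a member of $\mathcal G$ matches $\mathcal N$ at margin $\gamma$, then*

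$$\mathrm{err}\le\widehat{\mathrm{err}}_\gamma+C\sqrt{\frac{(V+b)\,n\log^3(n\rho)+\log(1/\delta)}{m}}.$$

*(b) For all integers $d\ge1$ and $\rho\ge2$, if a network of depth at most $d$ and path norm at most $\rho$ matches $\mathcal N$ at margin $\gamma$, then*

$$\mathrm{err}\le\widehat{\mathrm{err}}_\gamma+C\sqrt{\frac{(d\rho^2+b)\min\{n,\rho^2\}\log^3\rho+\log(1/\delta)}{m}}.$$

One matching network is obtained by freezing every neuron that keeps its sign on the band, then dividing by $\gamma$. Fully frozen layers disappear. The width, depth and norms of $\mathcal N$ itself do not enter.

The usual global bound has $d\rho^2$ in the numerator. The extra factor $\min\{n,\rho^2\}$ is unavoidable.

**Theorem 3.** *Let $2\le L\le K$ be powers of two, and let $\tilde O$ hide powers of $\log K$. There are $n=\tilde O(L)$, $\rho=\tilde O(\sqrt K)$ and $KL$ points of $X$ with the following property. Every labeling of these points is fitted with margin $1$ by a network $\mathcal N$ that has a connected decision boundary and coincides on $Z_1(\mathcal N)$ with a network of constant depth and path norm at most $\rho$.*

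Draw $m\le KL/2$ samples uniformly from these points, all with positive labels. One of the networks then has $\widehat{\mathrm{err}}_1=0$ and $\mathrm{err}\ge1/2$. Hence the terms $Vn$ in (a) and $\rho^2\min\{n,\rho^2\}$ in (b) cannot be improved in general, apart from logarithms. Taking $L=K$ shows that the dimension-free exponent is exactly four.

### 4.3 Generalization Without a Small Circuit

One might expect a small equivalent network to lie behind Theorem 1. Embed $z\in\{0,1\}^\ell$ in $X$ by $\iota(z)=(z,0,\dots,0)/n$.

**Theorem 4.** *For functions $f_\ell:\{0,1\}^\ell\to\{\pm1\}$, the following are equivalent.*

1. *The family $(f_\ell)$ is in $\mathsf{PSPACE}/\mathrm{poly}$.*
2. *There are networks $\mathcal N_\ell$ assigning the label $f_\ell(z)$ to $\iota(z)$, with $n$, $k(\mathcal N_\ell)$ and $b(\mathcal N_\ell)$ polynomial in $\ell$.*

*The equivalence also holds with $b(\mathcal N_\ell)=1$ required in (2).*

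Unless $\mathsf{PSPACE}\subseteq\mathsf P/\mathrm{poly}$, no pruning or distillation procedure can turn all these classifiers into equivalent Boolean circuits of polynomial size, however long it runs. Neurons away from the boundary can be essential to the computation while adding almost no statistical capacity.

## 5 Related Work

The closest work is Snyder and Vishwanath [2020], to whom we owe the proposal to measure capacity at the boundary and the emphasis on the NSBs that meet it. Piwek et al. [2023] count boundary pieces exactly, and Hu et al. [2020] use piece counts in a teacher–student analysis. Fawzi et al. [2018] report evidence of connected decision regions, and Chen et al. [2019] penalize boundary topology during training. We know of no earlier architecture-free bound in terms of the neurons meeting the boundary, or of a norm measured only there.

Direct bounds use parameter counts [Bartlett et al., 2019] or global norms [Neyshabur et al., 2015; Bartlett et al., 2017; Golowich et al., 2018]. Refinements exploit stability or sparsity at the training points [Wei and Ma, 2020; Muthukumar and Sulam, 2023], but still depend on the ambient network.

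Indirect bounds pass through a simpler predictor with nearly the same outputs [Arora et al., 2018; Hsu et al., 2021]. Lossless compression removes neurons that are stable on the whole input domain [Serra et al., 2020]. Theorem 4 shows that stability on the boundary is a much weaker condition.

Several techniques are borrowed. We count sign patterns as in Goldberg and Jerrum [1995] and extract bits as in Bartlett et al. [1998]. Our comparison of nested sublevel sets follows the idea behind the stability of persistence [Cohen-Steiner et al., 2007]. Encoding space-bounded computation in connectivity goes back at least to Reif [1979]. Proofs of proximity were used for robust reconfiguration problems by Karthik and Manurangsi [2023] and Hirahara and Ohsaka [2024].

## 6 Conclusions

A network can be certified from its behavior near the decision boundary together with the number of components of that boundary. For a connected boundary, localization costs a constant factor when we count neurons, and squares the capacity when we measure path norms in high dimension. The certificate does not imply a short circuit, so generalization and interpretation separate here.

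We have not shown that gradient descent makes $k$, $b$ or $\rho$ small, nor given an efficient way to compute them. Theorem 1 also leaves a factor of at most $\log b$ when $b>2^k$. If the repulsion of NSBs from the boundary observed by Snyder and Vishwanath can be proved, along with a bound on $b$, a generalization guarantee now follows at every width and depth.

## 7 Appendix

### 7.1 Theorem 1: The Upper Bound

We use Warren's bound in the form given by Goldberg and Jerrum [1995]: $Q\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(8e\Delta Q/W)^W$ sign vectors in $\{-,0,+\}^Q$.

Fix $x_1,\dots,x_m\in X$, and let $p_i(t)=(1-t)x_1+tx_i$ for $t\in[0,1]$.

**Step 1: each component contributes a parity.** Let $Z'$ be a component of the boundary of a network $G$. Define $e_i(G,Z')$ as the number of pairs $(t,\pm)$ such that $p_i(t)\in Z'$ and, for all small $\epsilon>0$,

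$$t\pm\epsilon\in[0,1]\quad\text{and}\quad G(p_i(t\pm\epsilon))<0.$$

The set $\{t:\mathcal N(p_i(t))<0\}$ has finitely many maximal intervals. Each has two ends. An end is either a pair of the above kind or an endpoint of $[0,1]$ where $\mathcal N\circ p_i$ is negative. By Lemma 1,

$$\mathbf 1[\mathcal N(x_1)<0]+\mathbf 1[\mathcal N(x_i)<0]\equiv\sum_j e_i(G_j,Z_j)\pmod 2. \tag{1}$$

It remains to count the vectors $(e_i(G,Z'))_{i\le m}$ for networks $G$ with $k$ neurons. Their parameters $\theta$ have dimension

$$W=(k+1)(n+1)+\binom{k+1}2.$$

**Step 2: polynomial signs determine the components.** For $\sigma\in\{0,1\}^k$, define affine functions $z_l^\sigma$ by replacing each $R(z_j)$ with $\sigma_jz_j$. Their coefficients have degree at most $k+1$ in $\theta$. The polyhedra

$$P_\sigma=\{x:(2\sigma_l-1)z_l^\sigma(x)\ge0\text{ for }l\le k\}$$

cover $\mathbb R^n$, and induction on $l$ gives $z_l=z_l^\sigma$ on $P_\sigma$. So $Z(G)$ is the union of the compact convex sets

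$$F_\sigma=X\cap P_\sigma\cap\{z_{k+1}^\sigma=0\}.$$

Its components correspond to those of the intersection graph of the nonempty $F_\sigma$.

Write $F_\sigma\cap F_\tau=X\cap\{x:Ax\ge\beta\}$, where $A$ has $2k+4$ rows. If this polyhedron is nonempty, its point of least norm lies in the span of the rows that are tight there. That point therefore equals

$$x_I=A_I^\top(A_IA_I^\top)^{-1}\beta_I$$

for some set $I$ of independent rows, with $x_\emptyset=0$. Hence $F_\sigma\cap F_\tau\ne\emptyset$ exactly when some $I$ satisfies

$$\det(A_IA_I^\top)>0,\qquad Ax_I\ge\beta,\qquad\|x_I\|^2\le1.$$

Clear denominators, and let $\sigma,\tau,I$ vary, allowing $\sigma=\tau$. The entire graph is then determined by the signs of $2^{O(k)}$ polynomials in $\theta$ of degree $O(k^2)$.

**Step 3: polynomial signs determine the crossings.** For each $i$, consider the affine functions $z_l^\sigma(p_i(t))$ together with $t$ and $t-1$. Write each as $\alpha+\beta t$. The signs of all $\alpha$, all $\beta$ and all $\alpha\beta'-\alpha'\beta$ determine the order of their roots. They also determine every function's sign at and between those roots. From this we read off the sign of $G$ along the segment, and the pieces $F_\sigma$ containing each zero.

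Altogether, $(e_i(G,Z'))_{i\le m}$ is determined by the signs of $m2^{O(k)}$ polynomials of degree $O(k^2)$, together with one $\sigma$ such that $\emptyset\ne F_\sigma\subseteq Z'$. For $m\ge W$ there are at most $(2^{Ck}m/W)^W$ such vectors, including the zero vector for an absent component.

**Step 4: counting labelings.** If the points are shattered and $m\ge W$, then (1) gives

$$2^m\le2\,(2^{Ck}m/W)^{bW}.$$

With $\mu=m/(bW)$, this implies $\mu\le1+Ck+\log_2b+\log_2\mu$. Thus $\mu=O(k+\log b)$, which is the upper bound.

For the generalization statement, apply the standard deviation bound $C\sqrt{(\mathrm{VCDim}+\log(1/\delta))/m}$ to each $\mathcal H(n,k,b)$ with failure probability $\delta/(4k^2b^2)$. ∎

### 7.2 Theorem 1: The Lower Bound

**Step 1: networks with $k$ neurons shatter $\Omega(k^2(k+n))$ points of $\mathbb R^{n-1}$, with strict signs.** For $k<10$, affine functions shatter $n$ points, which suffices. Otherwise let $r=\lfloor k/10\rfloor$ and $I=\max\{r,n-2\}$.

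Index the points by $0\le i<I$ and $0\le j,l<r$. If $I=r$, use the scalar input $ir^2+jr+l$. Otherwise use $(e_i,jr+l)$, where $e_i$ is a basis vector.

On a finite set, two ReLUs compute a threshold. Decoding one base-$r$ digit takes at most $r$ thresholds. So with $6r$ neurons, all indicators $\mathbf 1[i=a]$, $\mathbf 1[j=a]$ and $\mathbf 1[l=a]$ are available as affine combinations of inputs and neurons.

Given labels $A_{ijl}\in\{0,1\}$, put $\alpha_{ij}=\sum_lA_{ijl}2^{-l-1}$. Another $r$ neurons compute

$$v=\sum_{a<r}R\Big(\sum_{i'<I}\alpha_{i'a}\mathbf 1[i=i']+\mathbf 1[j=a]-1\Big)=\alpha_{ij}.$$

Another $2r$ recover its bits,

$$\beta_a=\mathbf 1\Big[v-\sum_{a'<a}2^{-a'-1}\beta_{a'}\ge2^{-a-1}\Big].$$

The output $\sum_{a<r}R(\beta_a+\mathbf 1[l=a]-1)-\frac12$ equals $A_{ijl}-\frac12$. This shatters $Ir^2$ points using $10r$ neurons. Rescale so that the points have norm at most $1/2$.

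**Step 2: $b$ such networks can share $k$ neurons.** Let $f_1,\dots,f_b$ be networks from Step 1. Write $x=(u,t)$ with $u\in\mathbb R^{n-1}$, and put

$$t_j=\frac j{2b},\qquad h=\frac1{8b},\qquad S_j=\{|t-t_j|\le h\}.$$

Scale each $f_j$ to be $\frac12$-Lipschitz with $|f_j|<h/2$ on the unit ball. The gate

$$g_j=R(t-t_j-h)+R(t_j-h-t)$$

vanishes on $S_j$ and is at least $1/(4b)$ on the other slabs. If $v_1,\dots,v_b$ are bounded on $X$ by $B>0$, then

$$\sum_jR(v_j+2B-16bBg_j)-2B \tag{2}$$

equals $v_j$ on $S_j\cap X$. None of the neurons displayed in (2) meets any $S_j\cap X$.

Create $k$ shared neurons in order. The input to the $l$-th is (2), with $v_j$ equal to the $l$-th affine form of $f_j$ applied to $u$ and the earlier shared neurons. By induction they simulate $f_j$ on $S_j$. One more use of (2) gives a function $f$ equal to $(-1)^jf_j(u)$ on $S_j$.

Let $\zeta(t)=(-1)^j(t-t_j)$, where $t_j$ is nearest to $t$. This is continuous and piecewise linear, with its breakpoints outside the slabs. Set

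$$\mathcal N=\zeta(t)-\big(R(f+h/2)-R(f-h/2)-h/2\big).$$

The bracket clips $f$ to $[-h/2,h/2]$. So the boundary consists exactly of the graphs $t=t_j+f_j(u)$ inside $X$, and only the shared neurons can meet it.

Each graph is connected inside $X$. Indeed, $|t_j+f_j|<0.6$, so $\|u\|^2+(t_j+f_j(u))^2$ is at most $1$ for $\|u\|\le0.8$ and increases along rays thereafter. The graph thus lies over a star-shaped set.

Finally, $\mathcal N(u,t_j)=-(-1)^jf_j(u)$. Hence $b$ copies of the set from Step 1 are shattered. ∎

### 7.3 Theorem 2: Moving Margin Bounds to the Boundary

We use two published inequalities.

*Entropy* [Rudelson and Vershynin, 2006, (1.4)]. Let $a\in(0,1)$ and $t\in(0,1/2)$. Suppose a class bounded by $1$ on a finite set $\Omega$ has fat-shattering dimension at most $v$ at scale $cat$, where $v\ge1$. Then any subset that is $t$-separated in the supremum norm has log-cardinality at most $Cv\log(|\Omega|/t)\log^a(2|\Omega|)$.

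*Vector contraction* [Maurer, 2016]. For $L$-Lipschitz $h_i:\mathbb R^M\to\mathbb R$ and any class of $\mathbb R^M$-valued maps $f$,

$$\mathbb E\sup_f\sum_i\xi_ih_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,r}\xi_{ir}f_r(x_i).$$

Let $B^M$ be the unit ball of $\mathbb R^M$, where $M\le n$. For a positive diagonal matrix $\Lambda$, call $G$ *$\Lambda$-Lipschitz* if $|G(v)-G(v')|\le\|\Lambda(v-v')\|$. Let $\phi(t)=\min\{1,R(1-5t)\}$.

**Lemma 2.** *Let $\rho\ge2$, and let the diagonal entries of $\Lambda$ lie in $[1,2\rho]$. Let $\mathcal G$ be a class of $\Lambda$-Lipschitz functions $B^M\to[-2\rho,2\rho]$ with Rademacher constant $V$. For each $b$ there is a set $\Psi$ of $\Lambda$-Lipschitz functions with*

$$\log|\Psi|\le C(V+b)M\log^3(M\rho)$$

*and the following property. Suppose $b(\mathcal N)\le b$, and $|\mathcal N(x)-G(Ux)|\le1/10$ on $Z_1(\mathcal N)$, for some $G\in\mathcal G$ and some $M\times n$ matrix $U$ with orthonormal rows. Then some $\psi\in\Psi$ satisfies*

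$$\mathbf 1[y\mathcal N(x)\le0]\le\phi(y\psi(Ux))\le\mathbf 1[y\mathcal N(x)<1]\qquad\text{on }X\times\{\pm1\}. \tag{3}$$

*Proof.* Put the constants $\pm1$ in $\Psi$ to handle an empty boundary. Assume from now on that $Z=Z(\mathcal N)$ is nonempty.

*A uniform cover.* Take a $1/(80\rho)$-net $\Omega\subset B^M$ with $|\Omega|\le(C\rho)^M$. If $v$ points are fat-shattered with gap $t$, then $vt/2\le\sqrt{Vv}$, so $v\le4V/t^2$.

Choose a maximal subset $\mathcal C\subseteq\mathcal G$ that is $1/20$-separated on $\Omega$. Apply the entropy inequality to $\mathcal G/(2\rho)$ with $a=1/\log(4M\rho)$. Since $\log^a(2|\Omega|)=O(1)$, this gives

$$\log|\mathcal C|\le CVM\log^3(M\rho).$$

By the Lipschitz property, $\mathcal C$ covers $\mathcal G$ to accuracy $1/10$ on all of $B^M$. So some $H\in\mathcal C$ satisfies

$$|\mathcal N(x)-H(Ux)|\le\tfrac15\qquad\text{whenever }|\mathcal N(x)|\le1. \tag{4}$$

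*Connected sets stay in the band.* We claim:

$(*)$ If $S\subseteq B^M$ is connected, meets $UZ$, and has $|H|\le3/5$ throughout, then $|\mathcal N|\le4/5$ on $\tilde S=\{x\in X:Ux\in S\}$.

The set $\tilde S$ is connected, because it is a union of convex fibers that all meet its connected subset $U^\top S$. On $\tilde S$, the function $|\mathcal N|$ takes the value $0$. By (4) it takes no value in $(4/5,1]$. This proves $(*)$.

*The surrogate.* By (4), $|H|\le1/5$ on $UZ$. Let $T$ be the union of the components of $\{v\in B^M:|H(v)|\le2/5\}$ that meet $UZ$. There are at most $b$ of them, so $T$ is compact, and $UZ\subseteq T$.

Each of these components contains a point of $\Omega$, since $|H|\le1/5+1/40$ on the segment from a point of $UZ$ to its nearest net point. Hence at most $|\mathcal C||\Omega|^b$ pairs $(H,T)$ arise.

For $v\notin T$, choose by a fixed rule a point $v^*\in T$ minimizing $\|\Lambda(v-v^*)\|$. Define

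$$\psi(v)=\operatorname{sign}(H(v^*))\,\|\Lambda(v-v^*)\|,$$

and $\psi=0$ on $T$. This function depends only on $(H,T)$. Add all functions arising in this way to $\Psi$.

*Its sign is correct.* Let $v=Ux\notin T$ and $x^*=U^\top v^*$. The segment $[v,v^*)$ avoids $T$. It follows that $|H(v^*)|=2/5$, since otherwise a final part of that segment would lie in the component of $v^*$.

By $(*)$, inequality (4) applies at $x^*$. So $\mathcal N(x^*)$ is nonzero and has the sign of $H(v^*)$. The segment $[x,x^*)$ projects outside $T$ and therefore avoids $Z$. Hence $\mathcal N(x)$ and $\psi(Ux)$ have the same nonzero sign.

*It is Lipschitz.* The function $|\psi|$ is a distance function, so we need only consider points where $\psi(v)$ and $\psi(v')$ have opposite signs. Then $\mathcal N$ vanishes between $U^\top v$ and $U^\top v'$. So $[v,v']$ meets $T$, and $|\psi(v)|+|\psi(v')|\le\|\Lambda(v-v')\|$.

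*It keeps the margin.* Suppose $v=Ux$ and $|\psi(v)|\le1/5$. Apply $(*)$ to the union of $[v,v^*]$ and the component of $v^*$, taking $v^*=v$ if $v\in T$. We get $|\mathcal N(x)|\le4/5$.

Thus $y\mathcal N(x)\ge1$ implies $y\psi(Ux)>1/5$, while $y\mathcal N(x)\le0$ implies $y\psi(Ux)\le0$. This is (3). ∎

**Proof of Theorem 2(a).** Apply Lemma 2 to $\mathcal N/\gamma$ with $M=n$, $U=I$ and $\Lambda=\rho I$. Use Hoeffding's inequality for each loss $\phi(y\psi(x))$, take a union bound over $\Psi$ and $b$, and conclude by (3). ∎

Part (b) needs two facts about path norms. The first is the argument of Golowich et al. [2018], adapted to our definition.

**Lemma 3.** *Networks of depth at most $d$ and path norm at most $\rho$ have Rademacher constant $16(d+1)\rho^2$ on the unit ball. Each such network $G$ satisfies*

$$|G(x)-G(x')|^2\le(x-x')^\top S(x-x')$$

*for some positive semidefinite $S$ with $\operatorname{tr}S\le\rho^2$.*

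*Proof.* By scaling take $\rho=1$, and call the class $\mathcal G_d$. It lies in the absolutely convex hull of $\mathcal G_0\cup R\circ\mathcal G_{d-1}$. For $\lambda>0$ put

$$\Phi_d=\mathbb E\exp\Big(\lambda\sup_{G\in\mathcal G_d}\sum_{i\le r}\xi_iG(x_i)\Big).$$

The contraction principle for increasing convex functions [Ledoux and Talagrand, 1991, (4.20)] says that composing a class with $R$ does not increase this expectation. Hence $\Phi_d\le\Phi_0+2\Phi_{d-1}$, and $\Phi_d\le2^{d+1}\Phi_0$.

Bounded differences, applied to $\|\sum_i\xi_i(x_i,1)\|$, give $\Phi_0\le\exp(\lambda\sqrt{2r}+\lambda^2r)$. Jensen's inequality with $\lambda=\sqrt{(d+1)/r}$ now bounds the expected supremum by $4\sqrt{(d+1)r}$.

For the second claim, let $c_j$ be the sum, over paths from unit $j$ to the output, of the products of absolute weights. The output itself has $c_j=1$. Then $\sum_jc_j\|a_j\|\le1$. With $\Delta=(x-x',0)$, Cauchy–Schwarz gives

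$$|G(x)-G(x')|^2\le\Big(\sum_jc_j|a_j\cdot\Delta|\Big)^2\le\sum_{j:a_j\ne0}c_j\frac{(a_j\cdot\Delta)^2}{\|a_j\|}.$$

This quadratic form has trace at most $1$. ∎

**Proof of Theorem 2(b).** Fix $d,\rho,b$ and let $M=\min\{n,400\rho^2\}$. Given a matching network $G$, let the rows of $U$ be the top $M$ eigenvectors of its matrix $S$, with eigenvalues $s_1,\dots,s_M$. Any remaining eigenvalue is at most $1/400$. So $G_0(v)=G(U^\top v)$ satisfies

$$|G(x)-G_0(Ux)|\le1/20\qquad\text{on }X.$$

The network $G_0$ has depth at most $d$ and path norm at most $\rho$, so it is bounded by $\sqrt2\rho$. It is $\Lambda$-Lipschitz for $\Lambda_{rr}=\lfloor\sqrt{s_r}\rfloor+1$, and

$$\operatorname{tr}\Lambda\le\rho\sqrt M+M\le21\rho\sqrt M.$$

At most $(\rho+1)^M$ matrices $\Lambda$ arise. For each, apply Lemma 2 to the $\Lambda$-Lipschitz networks on $B^M$ with these depth and norm bounds. This gives (3) for $\mathcal N/\gamma$, with $(\Lambda,\psi)$ in a fixed set of log-cardinality $O((d\rho^2+b)M\log^3\rho)$.

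Fix such a pair, so that only $U$ varies. The loss $\phi(y\psi(Ux))$ is a $5$-Lipschitz function of $\Lambda Ux$, and extends to $\mathbb R^M$ with the same constant. Vector contraction bounds its Rademacher complexity by

$$\frac{5\sqrt2}{m}\sum_r\Lambda_{rr}\,\mathbb E\Big\|\sum_i\xi_{ir}x_i\Big\|\le\frac{5\sqrt2\operatorname{tr}\Lambda}{\sqrt m}\le C\rho\sqrt{\frac Mm}.$$

Apply the standard Rademacher deviation bound. Take a union bound over $(\Lambda,\psi)$, and then over $(d,\rho,b)$ with weights proportional to $(d\rho b)^{-2}$. ∎

### 7.4 Theorems 3 and 4: Computing with Connectivity

Both constructions build a maze as a sublevel set of a simple network. Neurons that stay off near one component then erase the other components.

**Lemma 4.** *Let $E\ge0$ be a network on $\mathbb R^{n-1}$, and let $(E_\alpha)$ be finitely many affine combinations of its inputs and neuron outputs. Suppose a bounded set $\Gamma$ satisfies:*

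1. *On $\Gamma$, every $E_\alpha$ exceeds $1/3$.*
2. *Off $\Gamma$, we have $E\ge\min\{1/3,\min_\alpha E_\alpha\}$.*
3. *The set $\Gamma\cap\{E\le1/6\}$ is nonempty and connected.*

*Define*

$$G(x,s)=2-12E(x)-|s|,\qquad\mathcal N=G-12\sum_\alpha R(\tfrac13-E_\alpha).$$

*On $\Gamma\times\mathbb R$, the neurons in the last sum are strictly off and $\mathcal N=G$. Elsewhere $\mathcal N\le-2$. The zero set of $\mathcal N$ is connected and lies in $\Gamma\times[-2,2]$.*

*Proof.* The first assertion is condition 1. Off $\Gamma$, either $E\ge1/3$, or $E\ge E_\alpha$ for some $E_\alpha<1/3$. Both cases give $\mathcal N\le-2$.

The zero set is therefore the union of the two graphs $s=\pm(2-12E)$ over the connected set in condition 3. The continuous function $\mathcal N(\cdot,0)$ takes both nonnegative and negative values, so it has a zero. The two graphs meet there. ∎

Below, $\tau(t)=R(3t-1)-R(3t-2)$ acts coordinatewise. If $D(q)\le1/3$, then $\tau(q)$ is the Boolean vector nearest to $q$. We also use the convex function

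$$J_0(v)=\sum_i\big(R(-v_i)+R(v_i-1)\big),$$

which is the $\ell_1$ distance to the solid unit cube.

**Proof of Theorem 3.** We use two published results.

*Codes* [Spielman, 1996]. There are systematic binary codes of constant rate and constant relative distance $\delta_0>0$ with encoding circuits of linear size.

*Proofs of proximity* [Ben-Sasson and Sudan, 2008; Dinur, 2007]. Fix $\delta_1>0$. For every Boolean circuit of size $S$ there is a 3-CNF, in the circuit's inputs and additional proof variables, of size $S\,\mathrm{polylog}\,S$ with two properties. Every accepted input extends to a satisfying assignment. For an input at relative distance at least $\delta_1$ from all accepted inputs, every extension violates at least a fraction $\eta\ge1/\mathrm{polylog}\,S$ of the clauses.

*The verifier.* A labeling is a table $A\in\{0,1\}^{K\times L}$. Identify its positions $(i,j)$ with strings $c\in\{0,1\}^\ell$, where $\ell=\log_2(KL)$. Call $c$ *positive* if $A_{ij}=1$, and *negative* otherwise.

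Let $Y(c)\in\{0,1\}^P$, with $P=O(L)$, encode the pair consisting of row $A_i$ and the basis vector $e_j$. A circuit of size $O(L)$ accepts exactly the encodings of pairs of vectors that share a $1$: it re-encodes the systematic part, compares, and checks for a shared $1$. Thus $Y(c)$ is accepted for positive $c$, and is $\delta_0$-far from every accepted word for negative $c$.

Take the 3-CNF for this circuit with $\delta_1=\delta_0/2$. It has $p=\tilde O(L)$ variables $\omega$, the first $P$ of which are the circuit's inputs.

Each bit $Y_r$ is a function of $c$. We choose the encoding so that this function depends on at most $\log_2K$ bits of $c$: encode $A_i$ and $e_j$ separately and concatenate. This only halves the constant $\delta_0$. By Parseval's identity, the absolute Fourier coefficients of $Y_r$ then sum to at most $\sqrt K$.

Extend $Y_r$ to real $q$ through its Fourier expansion. Implement each parity by applying the piecewise linear interpolation of $(-1)^a$, $a=0,\dots,\ell$, to a sum of coordinates of $\tau(q)$. Then $Y_r(q)=Y_r(c)$ whenever $\|q-c\|_1\le1/3$.

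For real $\omega$, read literals as $\omega_r$ or $1-\omega_r$, and define

$$Q(q,\omega)=\frac4{\delta_0}\operatorname*{avg}_{r\le P}|\omega_r-Y_r(q)|+\frac2\eta\operatorname*{avg}_{\text{clauses}}\ \min_{\lambda\in\text{clause}}R(1-\lambda).$$

For positive $c$, some Boolean $\omega_c$ has $Q(c,\omega_c)=0$. For negative $c$,

$$\|q-c\|_1\le1/3\quad\Longrightarrow\quad Q(q,\omega)\ge1\ \text{ for all }\omega\in\mathbb R^p. \tag{5}$$

To see this, round $\omega$ to a Boolean vector. Either its first $P$ bits differ from $Y(c)$ in a fraction at least $\delta_0/2$ of positions, or it violates a fraction at least $\eta$ of the clauses. Each such position or clause contributes at least $1/2$ to its average.

*The maze.* Let $\kappa(\omega)=\mathbb E_g|g\cdot\omega|/\sqrt p$, with $g$ uniform in $\{\pm1\}^p$. This is a finite network. By Khintchine's inequality,

$$\|\omega\|/\sqrt{3p}\le\kappa(\omega)\le\|\omega\|/\sqrt p.$$

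So $J=J_0(q,t)+R(\kappa(\omega)-1)$ is convex and vanishes on Boolean vectors. Define

$$E(q,\omega,t)=J+\min\{D(q)+|t|,\ \ D(q)+Q(q,\omega),\ \ |t-1|\}.$$

Thus $E$ is the minimum of the *rooms* $E_c=J+\|q-c\|_1+|t|$, the *door* $J+D+Q$, and the *hall* $J+|t-1|$.

Let $\Gamma$ be the set where the door, the hall or a positive room is at most $1/3$. Apply Lemma 4 with the negative rooms as the $E_\alpha$. Condition 2 is immediate. For condition 1, suppose a negative room is at most $1/3$. Then the hall and all other rooms are at least $2/3$, and the door is at least $1$ by (5).

For condition 3, consider sublevel sets at $1/6$. Those of the hall and of each room are convex. Any point of the door's sublevel set reaches the hall by moving $t$ to $1$, which does not increase the door. Each positive room meets the door at $(c,\omega_c,0)$. The union is therefore connected.

Lemma 4 gives a network with connected boundary that equals $G$ wherever $|\mathcal N|\le1$. Its value at $(c,0,0,0)$ is $2$ for positive $c$ and at most $-2$ for negative $c$.

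*The norm.* Use the input coordinates

$$x=\frac18\Big(\frac q{\sqrt\ell},\frac\omega{\sqrt p},t,s\Big).$$

The conditions $J\le1$ and $|s|\le2$ imply $\|x\|<1$. So $X$ contains the whole zero set and the $KL$ points, which do not depend on $A$. The dimension is $\ell+p+2=\tilde O(L)$.

Path norm is homogeneous and subadditive, and applying $R$ does not increase it. An absolute value, or a minimum of three terms, costs a constant factor and constant depth. In the new coordinates:

- Each $\omega_r$, and $\kappa$, has path norm $O(\sqrt p)$.
- The functions $D$ and $J_0$ and all the parities have path norm $\ell^{O(1)}$.
- Each $Y_r$ has path norm $\tilde O(\sqrt K)$.

Averaging preserves these bounds. Hence $G$ has constant depth and path norm $\tilde O(\sqrt K)$. ∎

**Proof of Theorem 4, (1) implies (2) with $b=1$.** Build the advice into a polynomial-space machine that clears its tapes before accepting. Its transition is a map $F:\{0,1\}^p\to\{0,1\}^p$ with a circuit of polynomial size. It has a fixed point $c^*$ such that, in a suitable encoding, $f_\ell(z)=+1$ exactly when the orbit of $(z,0,\dots,0)$ reaches $c^*$.

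Call a configuration *good* if its orbit reaches $c^*$. Then $c$ is good exactly when $F(c)$ is. Extend $F$ to a ReLU network of polynomial size by simulating its gates.

For $u,v\in\mathbb R^p$ and $t\in\mathbb R$, put $J=J_0(u,v,t)$ and

$$E=J+\min\big\{D(u)+|t|,\ D(v)+|t-1|,\ D(u)+\|v-\tau(u)\|_1,\ D(u)+\|v-F(\tau(u))\|_1\big\}.$$

This network has polynomial size. Give each configuration $c$ four convex functions:

$$\begin{aligned}
E_c^1&=J+\|u-c\|_1+|t|,& E_c^2&=J+\|v-c\|_1+|t-1|,\\
E_c^3&=J+\|u-c\|_1+\|v-c\|_1,\quad& E_c^4&=J+\|u-c\|_1+\|v-F(c)\|_1 .
\end{aligned}$$

Each is an affine combination of neurons of $E$. Their minimum over all $c$ agrees with $E$ wherever either is at most $1/3$.

Functions belonging to $c$ and $c'$ can both be at most $1/3$ at one point only if $c=c'$, $c=F(c')$ or $c'=F(c)$. Indeed, types 1 and 2 exclude each other through $t$, and every other pair of types constrains a common block $u$ or $v$.

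Let $\Gamma$ be the set where some function of a good configuration is at most $1/3$. Let the $E_\alpha$ be the functions of the other configurations. Conditions 1 and 2 of Lemma 4 follow.

For condition 3, consecutive functions in the list

$$E_c^2,\quad E_c^3,\quad E_c^1,\quad E_c^4,\quad E_{F(c)}^2$$

vanish together, at $(c,c,1)$, $(c,c,0)$, $(c,F(c),0)$ and $(c,F(c),1)$ respectively. So the convex sublevel sets of every good configuration are linked to those of $c^*$.

The network of Lemma 4 thus has a connected boundary, which only the polynomially many neurons of $G$ can meet. It is positive at $(c,0,0,0)$ if $c$ is good, and negative there otherwise. With $n=2p+2\ge4$, its zero set lies in $[-2,2]^n$, and hence in the ball of radius $n$. The network $x\mapsto\mathcal N(nx)$ is as required.

**Proof that (2) implies (1).** We use Renegar's enumeration theorem as stated by Koiran and Perifel [2009, Theorem 1]. Consider $Q$ integer polynomials in $W$ variables, with degree at most $\Delta$ and coefficients of at most $B$ bits. They have $(Q\Delta)^{O(W)}$ realizable sign vectors. Any entry of the $r$-th such vector can be computed from $r$ in workspace $(\log B)[W\log(Q\Delta)]^{O(1)}$.

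Apply Section 7.1 to all $m=2^\ell$ points $\iota(z)$, clearing denominators. This produces exponentially many polynomials, of polynomial degree, in polynomially many variables. They are explicit sums of products and determinants, so their coefficients can be generated in polynomial space.

The advice consists of the label of $x_1$ and two items for each boundary component $Z_j$: the index of the sign vector realized by $G_j$, and one $\sigma$ with $\emptyset\ne F_\sigma\subseteq Z_j$. This has polynomial length, even though the weights are arbitrary real numbers.

Every sign is now computable in polynomial space. So is the intersection graph of Step 2, and so is connectivity in that graph, by Savitch's theorem. Enumerating the roots of Step 3 computes each $e_i(G_j,Z_j)$. Equation (1) then gives the label of $\iota(z)$. ∎
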